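\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{times}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{df}{Definition}
\newtheorem{ax}{Axiom}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{col}{Corollary}[section]
\newcommand{\dist}{\operatorname{dist}}
\numberwithin{equation}{section}

\begin{document}

\title{On the Cost of Backtracking in Real-time Heuristic Search:\\
A Short Proof of a Corrected Exponential Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A real-time search agent can use a learning quota to decide when to backtrack. In 2009, Bulitko and Bulitko stated without proof that the solution cost of a large class of such agents is at most exponential in the quota. We show that the statement is false as printed: on one fixed infinite directed graph, the cost can be doubly exponential. We then prove a corrected statement from a single lemma. It assumes that heuristic weights are bounded away from zero, that distance to goal grows at most linearly with distance from the start, that forward moves change the state, and that learning at a re-entered start state counts against the quota. None of these four assumptions can be omitted. For such agents on undirected graphs with heuristic weight and admissibility factor one, we obtain exactly the 2009 formula.

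\smallskip\noindent{\bf Keywords:} real-time heuristic search, backtracking, learning quota.
\end{abstract}

\section{Introduction}

A real-time search agent alternates between looking ahead, improving its heuristic and moving \citep{Korf90}. Some agents also retract moves when they learn that a state is worse than it seemed \citep{Shue93}. A \emph{learning quota} $T$ specifies how much an agent may learn without retracting. We ask how expensive the resulting solution can be.

\citet{BB09} posed this question for an axiomatic class of algorithms called $\theta$-admissible searches. Their main result, Theorem~5.2, asserts that for some positive integer $\Delta$, every such search, from every start state, has solution cost at most
\begin{equation}\label{eq:printed}
\left(2\theta d+\frac{\Delta\varepsilon}{\ln 2}\right)2^{T/(\Delta\varepsilon)}.
\end{equation}
Here $d$ is the distance from the start to the goal set and $\varepsilon$ is the unit of edge cost. Their paper contains no proofs, and we know of no later proof of this theorem.

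The assertion cannot be proved in its printed generality, because it is false (Theorem~\ref{th:lower}). Our contribution is a short proof under four additional assumptions, listed in Axiom~\ref{ax:extra}. They concern small heuristic weights, strongly asymmetric distances, moves of length zero and returns to the start state. For each of them we refute \eqref{eq:printed} with runs that satisfy the other three. The corrected bound (Theorem~\ref{th:upper}) covers every $\theta$ and allows infinite directed graphs. Corollary~\ref{col:printed} gives parameter ranges in which it implies \eqref{eq:printed}, with an explicit $\Delta$.

Section~\ref{sec:idea} explains the argument informally. Sections~\ref{sec:notation} and~\ref{sec:framework} set up the model. Section~\ref{sec:analysis} contains the proof and the main counterexample, and Section~\ref{sec:related} compares them with earlier work. The remaining counterexamples are in Appendix~\ref{app:need}.

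\section{Backtracking and Free Learning}\label{sec:idea}

The agent keeps its current path on a stack. Consider the weighted cost of that path plus the heuristic value of its last state. A forward move does not increase this estimate; only learning does. If all learning along the path were charged to the quota, the solution cost would be linear in $T$.

However, the agent learns for free at a state that it is popping. If that state has another copy lower on the stack, the free increase benefits the surviving path. The proof rests on two observations about this event. First, the agent must have closed a loop, which consumes a fixed amount of quota. Second, when distance to goal grows at most linearly, admissibility lets the increase multiply the estimate only by a constant. A constant factor for a fixed price gives an exponential bound.

\section{Definitions and Notation}\label{sec:notation}

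We use the model of \citet{BB09}.

\begin{df}
A \emph{search space} is a connected, possibly infinite, directed graph on a set $S$ of states, with goal set $S_g\subset S$. Edge costs are positive integer multiples of $\varepsilon>0$. Every state has finitely many successors and can reach a goal. We write $\dist$ for shortest-path cost and put $h^*(s)=\dist(s,S_g)$. The space is \emph{undirected} if each edge has a reverse edge of equal cost.
\end{df}

\begin{df}
A \emph{search problem} also specifies a start state $s_0$ and an initial heuristic $h_0\le\theta h^*$, where $\theta>0$. The values of $h_0$ are non-negative integer multiples of $\varepsilon$. We put $d=h^*(s_0)$ and assume $s_0\notin S_g$, since otherwise there is nothing to solve.
\end{df}

\begin{df}
Throughout, $g$ is a positive number such that $\dist(x,y)+\dist(y,x)\ge g$ for all states $x\ne y$. The choice $g=2\varepsilon$ is always valid.
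\end{df}

\section{The Framework}\label{sec:framework}

\subsection{Search Framework}

At time $t$ the agent has a stack $\sigma_t$, a heuristic $h_t$ and a \emph{learning amount} $u_t$. Initially $\sigma_0=[s_0]$ and $u_0=0$. The state on top of the stack is the \emph{current state}. Step $t$ leads from time $t$ to time $t+1$. It updates the heuristic and then pushes one state (a \emph{forward move}), pops one state (a \emph{backward move}) or leaves the stack alone. The stack is never emptied. The run ends when the current state is a goal.

\begin{df}
If the final stack is $[x_0,\dots,x_m]$, the \emph{solution cost} is $\sum_{j=1}^m\dist(x_{j-1},x_j)$.
\end{df}

\begin{df}
An \emph{entry} is one occurrence of a state on the stack. It lasts until it is popped. An entry pushed in step $t$ is \emph{born} at time $t+1$.
\end{df}

\subsection{Conditions}

\begin{ax}[{\bf $\theta$-admissible search}]\label{ax:search}
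Each step $t$ uses a local search space $\Gamma_t\subset S$ and a heuristic weight $0<\gamma_t\le\theta$, subject to the following conditions.
\begin{description}
\item[(C1)] $\Gamma_t$ meets every shortest path from the current state to a goal. It contains the pushed state, if any, and every state whose heuristic value changes.
\item[(C2)] $h_t\le h_{t+1}\le\theta h^*$.
\item[(C3)] A forward move from $x$ to $y$ requires $h_{t+1}(x)\ge\gamma_t\dist(x,y)+h_{t+1}(y)$.
\item[(C4)] A backward move that pops $x$ requires $h_{t+1}(x)>h_t(x)$.
\item[(C5)] Call a state \emph{exempt} in step $t$ if it is $s_0$ or is the state popped in that step. Then $u_{t+1}-u_t$ is the sum of $h_{t+1}(s)-h_t(s)$ over the non-exempt states $s$ on $\sigma_{t+1}$, and $u_{t+1}\le T$.
\end{description}
\end{ax}

This is Axiom~2 of \citet{BB09}, together with their standing assumption that the weights do not exceed $\theta$. Two of their displayed formulas disagree with the accompanying explanations, and we follow the explanations. Appendix~\ref{app:reading} shows that our two theorems do not hinge on this choice. The axiom does not restrict the reach of $\Gamma_t$, so one move may span many edges. We take $T<\infty$.

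The upper bound needs the following assumptions, which are \emph{not} in the original statement.

\begin{ax}[{\bf Additional assumptions}]\label{ax:extra}
There are constants $0<\gamma\le\theta$ and $\rho\ge1$ for which:
\begin{description}
\item[(A1)] $\gamma_t\ge\gamma$ in every forward move.
\item[(A2)] $h^*(s)\le\rho\,(d+\dist(s_0,s))$ for every state $s$.
\item[(A3)] No forward move goes from a state to itself.
\item[(A4)] The learning amount stays at most $T$ even if $s_0$ is treated like any other state in the steps that end with several copies of $s_0$ on the stack.
\end{description}
\end{ax}

Assumption (A2) holds with $\rho=1$ in every undirected space, by the triangle inequality. It holds with some $\rho$ in every finite space. Assumption (A4) is automatic for an agent that never pushes $s_0$. Also, \emph{every} run satisfies (A4) once $T$ is replaced by $T+\theta d$, since $h(s_0)$ rises by at most $\theta d$ in total.

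\subsection{An Example}

In all our examples, $\Gamma_t$ consists of the current state, its successors and the pushed state, which satisfies (C1). Heuristic weights are $1$ unless stated otherwise.

\begin{example}[{\bf A large increase at a small price}]\label{ex:loop}
Let $x$ and $y$ be joined in both directions by edges of cost $1$. Suppose that the stack is $\sigma x$, where $\sigma$ is non-empty and contains neither $x$ nor $y$. Suppose also that $h(x)=1$, $h(y)=0$, $\theta h^*(x)\ge2$ and $\theta h^*(y)\ge3$. The following four steps obey (C1)--(C4):
\begin{center}
\begin{tabular}{l|l|cc|c}
\hline
move & resulting stack & $h(x)$ & $h(y)$ & increase in $u$\\
\hline
push $y$ & $\sigma xy$  & $1$ & $0$ & $0$\\
push $x$ & $\sigma xyx$ & $1$ & $2$ & $2$\\
pop $x$  & $\sigma xy$  & $\theta h^*(x)$ & $2$ & $0$\\
pop $y$  & $\sigma x$   & $\theta h^*(x)$ & $3$ & $0$\\
\hline
\end{tabular}
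\end{center}
The agent has restored its stack and raised $h(x)$ to the largest permitted value, using two units of quota.
\end{example}

\section{Theoretical Analysis}\label{sec:analysis}

\subsection{Exponential Solution Cost}\label{sec:upper}

Fix a run that satisfies Axioms~\ref{ax:search} and~\ref{ax:extra}. In this subsection, $u_t$ is the learning amount computed as in (A4). It is non-decreasing and at most $T$.

\begin{lemma}[{\bf Price of an increase}]\label{lem:price}
Suppose that an entry with state $x$ is born at time $a>0$, and another entry is born directly above it at time $b$. Then
\[
u_b-u_a\ \ge\ \min\{h_b(x)-h_a(x),\ \gamma g\}.
\]
\end{lemma}

\begin{proof}
We use induction on $b-a$. The first entry is on the stack from time $a$ to time $b$. If $x$ is exempt in none of the steps $a,\dots,b-1$, then (C5) gives $u_b-u_a\ge h_b(x)-h_a(x)$.

Otherwise, by (A4), one of these steps pops a higher copy of $x$. Just before that step, the stack from our entry upward reads $y_0y_1\dots y_k$, with $y_0=y_k=x$. By (A3), $y_1\ne x$, so this loop costs at least $g$. Let $b_i$ be the birth time of the entry $y_i$, so that $a<b_1<\dots<b_k\le b$. For $0<i<k$ put $r_i=h_{b_{i+1}}(y_i)-h_{b_i}(y_i)\ge0$. Summing (C3) around the loop and using $h_{b_1}(x)\le h_{b_k}(x)$, we get
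\[
\gamma g\ \le\ \sum_{i=1}^{k}\bigl[h_{b_i}(y_{i-1})-h_{b_i}(y_i)\bigr]
\ =\ h_{b_1}(x)-h_{b_k}(x)+\sum_{i=1}^{k-1}r_i\ \le\ \sum_{i=1}^{k-1}r_i .
\]
Each interval $[b_i,b_{i+1}]$ is shorter than $[a,b]$. The induction hypothesis therefore gives
\[
u_b-u_a\ \ge\ \sum_{i=1}^{k-1}(u_{b_{i+1}}-u_{b_i})\ \ge\ \sum_{i=1}^{k-1}\min\{r_i,\gamma g\}\ \ge\ \gamma g. \qedhere
\]
\end{proof}

\begin{theorem}[{\bf Exponential upper bound}]\label{th:upper}
Let $q=1+\rho\theta/\gamma$ and $0<\lambda\le\gamma g/\log_2q$. A $\theta$-admissible search that satisfies (A1)--(A4) has solution cost at most
\[
\frac1\gamma\left(2\theta d+\frac{\lambda}{\ln2}\right)2^{T/\lambda}.
\]
\end{theorem}

\begin{proof}
Let the final stack be $[x_0,\dots,x_m]$ and put $c_j=\sum_{i=1}^j\dist(x_{i-1},x_i)$. For $j\ge1$, let $t_j$ be the birth time of the entry $x_j$, and define
\[
F_j=\gamma(d+c_j)+h_{t_j}(x_j),\qquad K=\lambda/\ln 2 .
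\]
By (C3) and (A1),
\begin{equation}\label{eq:step}
F_{j+1}\le\gamma(d+c_j)+h_{t_{j+1}}(x_j)\qquad(0\le j<m).
\end{equation}
In particular, $F_1\le\gamma d+\theta d\le2\theta d$. For $1\le j<m$ put $p_j=u_{t_{j+1}}-u_{t_j}$. We claim that
\begin{equation}\label{eq:growth}
F_{j+1}+K\le 2^{p_j/\lambda}\,(F_j+K).
\end{equation}

If $p_j<\gamma g$, then Lemma~\ref{lem:price} and \eqref{eq:step} give $F_{j+1}\le F_j+p_j$. The claim follows from $2^{p_j/\lambda}=e^{p_j/K}\ge1+p_j/K$.

If $p_j\ge\gamma g$, then $2^{p_j/\lambda}\ge q$. By (C2) and (A2), $h_{t_{j+1}}(x_j)\le\theta\rho(d+c_j)$. Thus \eqref{eq:step} gives $F_{j+1}\le q\gamma(d+c_j)\le qF_j$, and the claim follows again.

Since $\sum_jp_j\le T$, iterating \eqref{eq:growth} yields $\gamma c_m\le F_m+K\le(2\theta d+K)\,2^{T/\lambda}$.
\end{proof}

The proof never uses that $x_m$ is a goal. It therefore bounds the cost of the stack at every time, and needs no completeness theorem.

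\begin{col}[{\bf The 2009 formula}]\label{col:printed}
Assume (A1)--(A4) with $\gamma\ge1$. Then the solution cost is at most \eqref{eq:printed} for every positive integer $\Delta$ with $\Delta\varepsilon\log_2q\le\gamma g$. In particular:
\begin{enumerate}
\item if the space is undirected and $\gamma=\theta$, then $\Delta\varepsilon$ may be the cost of the cheapest round trip between two distinct states, and $\Delta=2$ works for all such spaces;
\item if $\rho\theta\le3$, then $\Delta=1$ works;
\item for arbitrary $\theta$ and $\rho$, $\Delta=1$ works if the same problem is described in the finer unit $\varepsilon/N$, where $N\ge\frac12\log_2q$ is an integer.
\end{enumerate}
\end{col}

\begin{proof}
Take $\lambda=\Delta\varepsilon$ in Theorem~\ref{th:upper}. In case 1, $q=2$. In case 2, $q\le4$ and we take $g=2\varepsilon$. In case 3, take $g=2\varepsilon$ and $\lambda=\varepsilon/N$.
\end{proof}

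\subsection{Tightness and Failure of the Unrestricted Bound}

One construction shows both that the growth rate above is attained and that Axiom~\ref{ax:search} alone implies no exponential bound.

\begin{theorem}[{\bf Lower bounds}]\label{th:lower}
In each case below there is a fixed infinite search problem with $\varepsilon=1$ and $g=2$ that has the following property. For every integer $k\ge1$, some $\theta$-admissible search with $T=2k$ and all heuristic weights $1$ satisfies (A3) and (A4) and has the stated solution cost.
\begin{enumerate}
\item $\theta$ and $\rho$ are any positive integers, (A2) holds, and the cost is at least $(1+\rho\theta)^{T/2}$.
\item $\theta=1$, $d=4$, and the cost is at least $2^{2^{T/2}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $H(i)=\rho i$ in case 1 and $H(i)=i^2$ in case 2. The states are $0,1,2,\dots$ and $1',2',\dots$. For each $i\ge1$ there are edges $i-1\to i$, $i\to i'$ and $i'\to i$ of cost $1$, and an edge $i\to i-1$ of cost $H(i)-H(i-1)$. The goal is $0$ and the start is $2$. Then $h^*(i)=H(i)$ and $h^*(i')=H(i)+1$, which gives (A2) in case 1. Let $h_0(i)=1$ for $i\ge1$, and $h_0=0$ elsewhere.

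Define an increasing sequence by $i_0=2$ and $i_{j+1}=i_j+\theta H(i_j)-1$. When $h(i_j)=\theta H(i_j)$ and $h(i_{j+1})=1$, a forward move from $i_j$ to $i_{j+1}$ satisfies (C3) with equality.

In its first step the agent raises $h(i_0)$ to $\theta H(i_0)$, which is exempt, and pushes $i_1$. For $j=1,\dots,k$ it performs Example~\ref{ex:loop} with $x=i_j$ and $y=i_j'$. It then pushes $i_{j+1}$ if $j<k$, and the goal if $j=k$. The last move is legal because $h(i_k)=\theta H(i_k)\ge\dist(i_k,0)$. The learning amount is $2k$, the start is never pushed, and the solution cost is at least $H(i_k)\ge i_k$.

In case 1, put $q=1+\rho\theta\ge2$. Then $i_{j+1}-1=qi_j-2\ge q(i_j-1)$, so $i_k\ge q^k$. In case 2, $i_{j+1}\ge i_j^2$, so $i_k\ge2^{2^k}$.

To define the algorithm on all other problems, let it raise $h(s_0)$ to $\theta d$ and push a nearest goal.
\end{proof}

Case 2 exceeds \eqref{eq:printed} for large $T$, whatever positive value $\Delta\varepsilon$ has. So the printed theorem fails even if $\Delta$ may depend on the problem. Case 1 shows that, for its parameters, the range of $\lambda$ in Theorem~\ref{th:upper} cannot be enlarged. With $\rho=1$ and $\theta=4$ it gives cost at least $5^{T/2}$ on an undirected graph with unit edges. For $\varepsilon=1$, this too outgrows \eqref{eq:printed} for every integer $\Delta\ge1$.

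\subsection{Acyclic Searches and Finite Spaces}

Two special cases need only Axiom~\ref{ax:search} and (A1). In the notation of the proof of Theorem~\ref{th:upper}, summing (C3) along the final stack gives
\begin{equation}\label{eq:tele}
\gamma c_m\le h_{t_1}(s_0)+\sum_{j=1}^{m-1}\bigl[h_{t_{j+1}}(x_j)-h_{t_j}(x_j)\bigr].
\end{equation}
If the stack never repeats a state, each bracket is charged in full, so $c_m\le(\theta d+T)/\gamma$. For fixed $\gamma$, this is the linear bound stated as Theorem~5.4 by \citet{BB09}.

In any run, the terms of \eqref{eq:tele} that belong to one state $s$ cover non-overlapping time intervals, so they total at most $\theta h^*(s)$. If $S$ is finite, we get $c_m\le(\theta/\gamma)\sum_sh^*(s)$. Hence \eqref{eq:printed} holds in a finite space without (A2)--(A4), provided that $\Delta$ may depend on the space, on $\theta$ and on $\gamma$.

\section{Related Work on Solution Cost Analysis}\label{sec:related}

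\citet{Ishida91} and \citet{Koenig93} bounded the travel of learning agents in finite spaces by comparing it with the total growth of the heuristic. The finite-space estimate above is that argument in the present notation.

\citet{BL06} gave the closest proved result. Their LRTS algorithm, with loops pruned from its path, has first-trial solution cost at most $(d+T)/\gamma$. Summing the forward-move inequality along a path and comparing the result with the quota is the method of their Appendix~B. We use it in Lemma~\ref{lem:price} and in \eqref{eq:tele}. Apart from an additive constant, our $F_j$ is a weighted version of the evaluation function of A* \citep{Hart68}.

The framework and the form of \eqref{eq:printed} are due to \citet{BB09}. They also announced, without a construction, a $1$-admissible search with $T=12m$ and solution cost $9\cdot2^{m+1}-5$. The present paper adds Lemma~\ref{lem:price}, the resulting proof with an explicit growth rate, and the constructions that delimit the theorem. No cited result is used as a step in our proofs.

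\section{Future Work}

Without (A4), Theorem~\ref{th:upper} applies with $T+\theta d$ in place of $T$, which makes the bound exponential in $d$. Example~\ref{ex:start} below forces only quadratic growth in $d$, and we have not determined the true dependence. Our lower bounds also use increasingly long moves. It would be useful to know the worst case for specific algorithms with a fixed lookahead.

\section{Conclusions}

The axioms of $\theta$-admissible search do not by themselves keep the solution cost exponential in the learning quota. Under (A1)--(A4) they do, because each increase that matters to the final path is either paid in full or preceded by a loop with a fixed price. The resulting bound reproduces the 2009 formula in the parameter ranges of Corollary~\ref{col:printed}.

\appendix

\section{Need for the Additional Assumptions}\label{app:need}

Case 2 of Theorem~\ref{th:lower} shows that (A2) cannot be omitted. The examples below do the same for the other assumptions. Each is undirected, has $\theta=\varepsilon=1$, and satisfies the three assumptions not named in its title.

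\begin{example}[{\bf Without (A1)}]
Take the problem of Theorem~\ref{th:lower} with $H(i)=i$, and use weight $1/N$, where $N\ge3$. The agent raises $h(2)$ to $2$ and pushes $N$. It then pushes the goal. Condition (C3) reads $2\ge(N-2)/N+1$ and $1\ge N/N$. Here $T=0$ and $d=2$, while the cost $2N-2$ is unbounded.
\end{example}

\begin{example}[{\bf Without (A3)}]
On the same problem, follow the run of Theorem~\ref{th:lower}, but replace each use of Example~\ref{ex:loop} by two steps. First push $x$ on top of itself. Then raise $h(x)$ to $h^*(x)$ and pop it. Now $T=0$, and the cost is at least $2^k$ for arbitrary $k$.
\end{example}

\begin{example}[{\bf Without (A4)}]\label{ex:start}
Join $s_0$ to a goal by an edge of cost $5n$, and to states $y_1,\dots,y_n$ by edges of cost $1$. Join every $y_i$ to a state $z$ by an edge of cost $n$. Then $d=5n$, $h^*(y_i)=5n+1$ and $h^*(z)=6n+1$. Let $h_0(z)=4n$, let $h_0(y_i)=3i-1$ for $i\ge2$, and let $h_0=0$ elsewhere.

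The agent raises $h(s_0)$ to $1$ and pushes $y_1$. For $i=1,\dots,n$, round $i$ begins at $y_i$ with $h(s_0)=3i-2$ and proceeds as follows:
\begin{enumerate}
\item push $s_0$, first raising $h(y_1)$ to $2$ if $i=1$;
\item raise $h(s_0)$ to $3i$ and push $y_i$;
\item raise $h(y_i)$ to $5n+1$ and pop;
\item raise $h(s_0)$ to $3i+1$ and pop;
\item if $i<n$, push $z$ and then $y_{i+1}$; if $i=n$, push the goal.
\end{enumerate}
The moves into and out of $z$ satisfy (C3) because $5n+1\ge n+4n$ and $4n\ge n+3i+2$ for $i<n$. All other forward moves satisfy it with equality. Only the first increase of $h(y_1)$ is charged by (C5), so $T=2$ suffices. The solution cost is $2n^2+3n+2$, whereas \eqref{eq:printed} is $O(n)$ for fixed $\Delta$. Joining the goals of these graphs, for $n=1,2,\dots$, by a path of unit edges gives a single space in which no $\Delta$ serves all start states.
\end{example}

\section{Other Readings of the Original Axiom}\label{app:reading}

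In Condition~4.3 of \citet{BB09}, the first argument of $\dist$ is printed as the heuristic weight. It has to be a state, and their explanation identifies it as the current one.

Their Condition~4.7 sums over states on the stack. If repeated states are counted with multiplicity, the learning amount can only grow, so Theorem~\ref{th:upper} still holds. Our examples are unaffected, since each charged state occurs only once on the stack when it is charged.

Finally, that sum is printed with the exclusion set of step $t+1$, while the explanation uses that of step $t$. Read literally, it exempts $s_0$ and the state popped in the \emph{next} step.

Lemma~\ref{lem:price} survives this reading. Our entry is popped in none of the steps $a+1,\dots,b$, since it lasts until time $b$ and is then not on top. An exemption of $x$ therefore still requires a higher copy born by time $b$. The rest of the proof is unchanged, and Theorem~\ref{th:upper} follows as before.

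Theorem~\ref{th:lower} also survives, with the same costs in terms of $k$ and with quota $2k+1$. Attach a second leaf $i''$ to each $i\ge1$ by unit edges, with $h_0(i'')=0$. After the second step of Example~\ref{ex:loop}, insert two steps. The first pushes $x''$. The second raises $h(x'')$ to $1$, raises $h(x)$ to $\theta h^*(x)-1/k$, and pops $x''$. Neither increase is charged, as $x''$ leaves the stack and $x$ is popped next. The last two steps of the example are then charged $1/k$ in total. Thus the printed theorem is false under this reading as well.

\end{document}
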